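# A Sharp Threshold for Singularity-Free Angle-Based Localization of Random Triangle Networks Under DoS Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planar network that is localizable from the angles of its triangles at generic configurations may lose localizability elsewhere, although no agents collide and no triangle degenerates. This paper asks when such singular configurations are absent, for $n$ agents whose triangles are drawn independently and uniformly and whose links suffer denial-of-service (DoS) attacks. All results hold with probability tending to one as $n\to\infty$. First, for any number of triangles and any attack on at most $0.02\log n$ links, two leaders localize the network at every collision-free nondegenerate configuration if and only if every agent lies in an active triangle. Second, networks with $cn$ triangles have a sharp threshold at $c^*\approx1.9764$. Above it, for some $\delta>0$, every attack on at most $\delta n$ links leaves a set of 99% of the agents whose shape is determined at all such configurations. Below it, for every $\delta>0$, there are an attack on at most $\delta n$ links and a configuration with no three agents collinear at which no four agents have a determined shape.

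**Keywords:** Angle rigidity; network localization; singular configurations; denial-of-service attacks; random hypergraphs.

## 1. Introduction

Angle measurements need no common coordinate frame, which makes them attractive for formation control and localization [4]. Chen [2] showed that the angles of a triangle impose a linear equation on the positions of its vertices. A network of triangles is therefore localizable exactly when a matrix $\mathbf L_{ff}$, built from the measured angles, is nonsingular.

This matrix changes as the agents move, and a moving formation need not stay generic. Le-Phan, Lyu and Xie [1] prove convergence of simultaneous localization and formation control under DoS attacks by assuming that each localizability-maintained attack leaves $\mathbf L_{ff}$ nonsingular at *every* collision-free configuration with nondegenerate active triangles [1, Assumption 8]. They observe that [3] needs the same hypothesis, and they verify it for networks built by vertex addition. Recent graphical conditions for angle rigidity [5] go beyond vertex addition, but they concern generic configurations or impose geometric conditions on cycles.

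Several related problems have been studied. The underlying linear system occurs in scene analysis [6], and its special positions for minimal systems are the hypertree divisors of Castravet and Tevelev [7]. For distance measurements, hitting times are known for generic rigidity [8], and on the real line for all configurations at once [9]. The latter is the closest analogue of our first theorem. Fractional Sylvester–Gallai theorems [10] bound the dimension of every point set with quadratically many collinear triples.

We ask how many random triangles are needed to remove all singular configurations. To our knowledge, this question has not been considered. The contributions are as follows.

1. For uniformly random triangles, two leaders and attacks on at most $0.02\log n$ links, Assumption 8 of [1] holds with high probability, whatever the number of triangles (Theorem 1). About $\frac13n\log n$ triangles give localizability at every admissible configuration, whereas vertex addition needs $n^{2-o(1)}$ random triangles.
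2. Let $c^*\approx1.9764$ be the 2-orientability threshold of random 3-uniform hypergraphs [11]. With $cn$ random triangles and $c>c^*$, with high probability 99% of the agents are rigid at every admissible configuration, even after any attack on a sufficiently small linear number of links (Theorem 2).
3. This constant is exact. For $c<c^*$, with high probability an attack on an arbitrarily small linear number of links creates an admissible configuration with no rigid set of four agents (Theorem 3). It is found by solving the constraints over a finite field and lifting the solution to $\mathbb C$.

Section 2 collects the background and Section 3 states the two problems, which are solved in Sections 4 and 5. Section 6 gives an example and Section 7 concludes.

**Notation:** The agents are $\mathcal V=\{1,\dots,n\}$, and a *triple* is a 3-element subset of $\mathcal V$. Logarithms are natural, $\mathbb F_p$ is the field with $p$ elements, and "w.h.p." means with probability tending to one as $n\to\infty$. We always take $n$ sufficiently large.

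## 2. Preliminaries and Background

### 2.1 Triangle Networks and Rigid Sets

Identify the plane with $\mathbb C$, and let $z_i$ be the position of agent $i$. A *triangle network* is a set $\mathcal T$ of triples, called triangles, whose signed angles are measured. A *link* is a pair contained in a triangle. A configuration $z$ is *admissible* if the $z_i$ are distinct and no triangle lies on a real line.

At an admissible $z$, the triangle $T=\{i,j,k\}$ imposes on the unknown positions $w\in\mathbb C^n$ the equation [2]

$$\sin\alpha_{jki}\,(w_i-w_k)-\sin\alpha_{ijk}\,e^{-\mathrm i\alpha_{kij}}(w_i-w_j)=0.\tag{1}$$

This is a nonzero complex-linear form in three variables that vanishes at $w=\mathbf 1$ and at $w=z$. It is therefore a nonzero multiple of

$$\Delta_T(z,w)=(z_j-z_i)(w_k-w_i)-(z_k-z_i)(w_j-w_i).$$

The coefficient matrix $\mathbf R$ of (1) thus has null space

$$\mathcal N(z)=\{w:\Delta_T(z,w)=0\text{ for all }T\in\mathcal T\}.$$

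The matrix $\mathbf L_{ff}$ is the follower block of $\mathbf R^\top\mathbf R$ in real coordinates. It is singular exactly when a nonzero $w\in\mathcal N(z)$ vanishes at the leaders.

**Definition 1 (Rigid set).** A set $B\subseteq\mathcal V$ is *rigid at $z$* if, for every $w\in\mathcal N(z)$, there are $\lambda,\lambda'\in\mathbb C$ with $w_i=\lambda z_i+\lambda'$ for all $i\in B$.

Equivalently, (1) determines the shape of $B$, so that any two leaders in $B$ localize all of $B$. With exactly two leaders, $\mathbf L_{ff}$ is nonsingular if and only if $\mathcal V$ is rigid. Adding triangles preserves rigidity, and two rigid sets that share two agents have a rigid union.

### 2.2 Drawings

**Definition 2 (Drawing).** A *drawing* of $\mathcal T$ is an injective map $q:\mathcal V\to\mathbb C^2$ that sends each triangle into a complex line.

The following lemma is a form of the correspondence between liftings and projections in [6], [7].

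**Lemma 1.** (a) A set that is collinear in every drawing is rigid at every admissible configuration.

(b) For every drawing $q$, there is a configuration $z$ with no three agents on a real line such that every set rigid at $z$ is collinear in $q$.

*Proof.* (a) If $w\in\mathcal N(z)$, then $q_i=(z_i,w_i)$ is a drawing. A line through two of its points has the form $w=\lambda z+\lambda'$.

(b) After a linear change of coordinates, $q_i=(x_i,y_i)$ with distinct $x_i$. Choose $x\in\mathbb C$ outside every circle or real line through three of the $x_i$, and set

$$z_i=\frac1{x_i-x},\qquad w_i=\frac{y_i}{x_i-x}.$$

No three $z_i$ lie on a real line. The map $q_i\mapsto(z_i,w_i)$ is projective, so it preserves complex collinearity in both directions. Hence $w\in\mathcal N(z)$, and every set rigid at $z$ is collinear in $q$. ∎

### 2.3 DoS Attacks and Random Networks

An *attack* is a set of blocked links. As in the all-or-nothing protocol of [1], a triangle remains *active* exactly when none of its links is blocked. After an attack, admissibility and rigidity refer to the active triangles.

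**Assumption 1.** The triples $T_1,T_2,\dots$ are independent and uniformly distributed, and $\mathcal T_m=\{T_1,\dots,T_m\}$. The attack and the configuration may both depend on the triples drawn.

Write $\tau(A)$ for the number of indices $t\le m$ with $T_t\subseteq A$. Let $Q_j(\xi)$ be the probability that a Poisson variable of mean $\xi$ is at least $j$. Let $\xi^*\approx5.6566$ solve $\xi Q_2(\xi)=6Q_3(\xi)$, and put

$$c^*=\frac{\xi^*}{3Q_2(\xi^*)^2}\approx1.9764.$$

**Lemma 2** ([11, Theorems 2.1 and 2.2]). Let $m=\lfloor cn\rfloor$. If $c>c^*$, then w.h.p. some set $A$ has $\tau(A)>2|A|$. If $c<c^*$, then w.h.p. none does.

The model in [11] forbids repeated triples, which w.h.p. do not occur here. We use the following refinements.

**Lemma 3.** Let $0<c\le2$, $m=\lfloor cn\rfloor$ and $x_0=20^{-50}$.

(a) W.h.p., $\tau(A)<0.51|A|$ whenever $1\le|A|\le x_0n$, and at most $\log n$ sets with $1\le|A|\le6$ have $\tau(A)\ge|A|/2$.

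(b) If $c>c^*$, there is $\eta>0$ such that w.h.p. some set $W$ has $\tau(W)\ge2|W|+2\eta n$.

(c) If $c<c^*$, there is a rational $\rho\in(1,2)$ such that w.h.p. $\tau(A)\le\rho|A|$ for all $A$.

*Proof.* See Appendix A. ∎

## 3. Problem Formulation

**Problem 1.** Under Assumption 1, determine when the whole attacked network is localizable at every admissible configuration.

With only $cn$ triangles, some agents lie in no triangle, and an attacker can cut off any fixed leaders. The relevant quantity is then the size of the largest rigid set.

**Problem 2.** Under Assumption 1, find the threshold in $c$ for $\mathcal T_{\lfloor cn\rfloor}$ to keep a rigid set of linear size at every admissible configuration, after every attack on a small linear number of links.

## 4. Localizability of the Whole Network

### 4.1 Random Triples Force a Rich Line

There are infinitely many configurations, so a direct union bound is unavailable. We count irreducible varieties instead, in the spirit of [12], [13].

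Let $W\subseteq\mathcal V$ and $0<\epsilon<1$. Let $q:\mathbb C^N\to(\mathbb C^2)^W$ be a polynomial map such that $\Delta_T\circ q$ has degree at most 3 for all $T\subseteq W$. Call a triple $T$ *$\epsilon$-light at* $\zeta\in\mathbb C^N$ if $T\subseteq W$, the map $q(\zeta)$ is injective, and $T$ lies on a line containing at most $\epsilon n$ of its points.

**Lemma 4.** The probability that $s$ independent uniform triples are all $\epsilon$-light at a common $\zeta$ is at most $(3/\epsilon)^N(2\epsilon)^s$.

*Proof.* Reveal the triples one at a time. We maintain a list of irreducible varieties, initially just $\mathbb C^N$, that covers every $\zeta$ at which all revealed triples are light. For a new triple $T$, treat each listed $X$ as follows.

- If $T$ is light at no point of $X$, discard $X$.
- Otherwise, if $\Delta_T\circ q$ vanishes on $X$, keep $X$.
- Otherwise, replace $X$ by the irreducible components of $X\cap\{\Delta_T\circ q=0\}$.

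Give $X$ the weight $\deg(X)(3/\epsilon)^{\dim X}$. In the third case the dimension drops by one, and by Bézout's inequality the new degrees sum to at most $3\deg X$. The weight is thus multiplied by at most $\epsilon$.

The second case has probability at most $\epsilon$. Indeed, reveal two members $i,j$ of $T$ first. Suppose that some third member leads to the second case, and let $\zeta\in X$ be a point at which that triple is light. Every third member that leads to this case lies on the line through $q_i(\zeta)$ and $q_j(\zeta)$. There are at most $\epsilon n-2$ such choices among $n-2$.

Each step therefore multiplies the expected total weight by at most $2\epsilon$. The initial weight is $(3/\epsilon)^N$, and a nonempty list has weight at least 1. Markov's inequality completes the proof. ∎

### 4.2 Covering the Agents Is Sufficient

**Theorem 1.** Suppose that Assumption 1 holds and that there are two leaders. W.h.p., the following holds simultaneously for all $m$ and all attacks on at most $0.02\log n$ links of $\mathcal T_m$.

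- If every agent lies in an active triangle, then $\mathbf L_{ff}$ is nonsingular at every admissible configuration.
- Otherwise, $\mathbf L_{ff}$ is singular at every admissible configuration.

*Proof.* The second statement holds because $w_i$ is unconstrained when agent $i$ is uncovered. The proof of the first consists of two parts. Put

$$k=\lfloor0.02\log n\rfloor,\qquad m_0=\lceil0.3\,n\log n\rceil,\qquad m_1=\lceil n\log n\rceil.$$

A triple *crosses* a set $U$ if it has exactly one member in $U$. It is *inner* if it has at least two.

**Part 1: Four likely events.** We show that the following hold w.h.p.

- (E1) Some agent lies in none of the first $m_0$ triples. Among the first $m_1$ triples, every agent lies in more than $2k$ and every pair lies in at most two.
- (E2) For each of the first $2k+1$ disjoint blocks of $3n$ consecutive triples, every drawing of that block has a line with more than $0.01n$ agents.
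- (E3) Every $U$ with $0.01n\le|U|\le0.99n$ is crossed by more than $2k$ of the first $m_0$ triples.
- (E4) The same is true of every $U$ with $2\le|U|\le0.01n$ that has at least $|U|/3$ inner triples among the first $m_1$.

A binomial variable $Y$ satisfies

$$\Pr(Y\le2k)\le10^{2k}\,\mathbb E\,10^{-Y}\le n^{0.1}e^{-0.9\,\mathbb EY}.\tag{2}$$

The first claim of (E1) is the coupon collector bound, and the second follows from (2). The third fails with probability $O(n^{-1}\log^3n)$.

For (E2), Lemma 4 with $N=2n$, $s=3n$ and $\epsilon=0.01$ gives failure probability at most $0.72^n$ per block. For (E3), the mean number of crossing triples is $\Omega(n\log n)$, so (2) allows a union bound over all $U$.

For (E4), let $u=|U|$ and $h=\lceil u/3\rceil$. A triple is inner with probability at most $3u^2/n^2$, and crosses with probability at least $2.94u/n$. The expected number of choices of $h$ inner triples is at most

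$$\binom{m_1}{h}\Big(\frac{3u^2}{n^2}\Big)^h\le(25\log n)^u(u/n)^{u/3}.$$

Given such a choice, the other triples among the first $m_0$ cross $U$ at least $0.87u\log n$ times in expectation. By (2), they do so at most $2k$ times with probability at most $n^{-0.73u}$. There are at most $(en/u)^u$ sets of size $u$, so the failure probability is at most

$$\sum_{u\ge2}\big(68\,n^{2/3-0.73}\log n\big)^u=o(1).$$

**Part 2: Every drawing is collinear.** Let $m_0\le m\le m_1$. Consider an attack on at most $k$ links that leaves every agent covered, and a drawing of the active triangles.

By (E1), at most $2k$ triples are deactivated. The blocks of (E2) lie among the first $m_0$ triples, and one of them is fully active. Hence some line contains more than $0.01n$ agents. Let $U$ be the set of agents off this line.

No active triangle crosses $U$, since two vertices on the line force the third onto it. Thus at most $2k$ of the first $m_0$ triples cross $U$, and (E3) gives $|U|<0.01n$. Every agent of $U$ lies in an active triangle, which must be inner. If $U\ne\emptyset$, it follows that $|U|\ge2$ and that there are at least $|U|/3$ inner triples, contradicting (E4). So the drawing is collinear, and Lemma 1(a) applies.

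For $m<m_0$, some agent is uncovered. For $m>m_1$, every agent remains covered by an active triangle of $\mathcal T_{m_1}$, by (E1), and the case $m=m_1$ applies. ∎

**Remark 1.** Theorem 1 proves Assumption 8 of [1] for these networks and attacks. By the coupon collector theorem, the attack-free network with $\lfloor\frac n3(\log n+x)\rfloor$ triangles is localizable at every admissible configuration with limiting probability $\exp(-e^{-x})$.

Vertex addition cannot detect this. It produces, for each $b$, a set of $b$ agents containing $b-2$ triangles. The expected number of such sets is $O(n^2(m/n^2)^{b-2})$, which tends to zero if $m\le n^{2-\gamma}$ and $b>2+2/\gamma$.

## 5. The Sharp Threshold for Sparse Networks

### 5.1 Above the Threshold

Call $S\subseteq\mathcal V$ *closed* if no triangle has exactly two members in $S$. In a drawing, the agents on any line form a closed set.

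**Lemma 5.** There is an absolute constant $\gamma>0$ such that, for $1.95n\le m\le2n$, the following hold with probability at least $1-e^{-\gamma n}$.

(a) No closed set $S$ has $n/2\le|S|\le0.99n$.

(b) Every closed set $S$ with $x_0n\le|S|\le n/2$ has $\tau(S)<|S|$.

*Proof.* See Appendix B. ∎

**Theorem 2.** Suppose that Assumption 1 holds and $c>c^*$. There is $\delta>0$ such that w.h.p. every attack on at most $\delta n$ links of $\mathcal T_{\lfloor cn\rfloor}$ leaves a set of more than $0.99n$ agents that is rigid at every admissible configuration.

*Proof.* Since adding triangles preserves rigidity, assume $c\le2$. Take $\eta$ from Lemma 3(b). The proof consists of three parts.

**Part 1: Overdetermined patterns do not occur.** Put $J=\lceil4/\eta\rceil$ and $\epsilon_0=1/2$. For $0\le j<J$, let $r_j=\lceil2/\epsilon_j\rceil$ and choose $0<\epsilon_{j+1}<\epsilon_j$ with

$$432\,(r_j+2)\,\epsilon_{j+1}^{\eta/3}\le\tfrac12.$$

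A *pattern of level $j$* consists of a set $W\subseteq\mathcal V$, disjoint and possibly empty subsets $A_1,\dots,A_{r_j}$ of $W$, and a set $I$ of triple indices such that

$$|I|\ge N+\eta n/3,\qquad N=2|W|-\sum_h|A_h|+2r_j.\tag{3}$$

Maps $W\to\mathbb C^2$ that send each $A_h$ into a nonvertical line are parametrized by $\mathbb C^N$. We use two parameters for each line, one for each agent in an $A_h$, and two for each other agent. Every $\Delta_T$ has degree at most 3 in these parameters.

The pattern *occurs* if all $T_t$ with $t\in I$ are $\epsilon_{j+1}$-light at a common parameter. Since $N\le3n$ and $|I|\le2n$, Lemma 4 bounds the probability of this by $27^n4^n\epsilon_{j+1}^{\eta n/3}$. There are at most $(r_j+2)^n4^n$ patterns of level $j$. Hence w.h.p. no pattern occurs.

**Part 2: Properties that survive an attack.** By Lemma 3(a), each link lies in at most two triangles, so an attack deactivates at most $2\delta n$ triples. Choose $\delta$ so that $2\delta\le\min\{\eta,0.01\}$ and there are at most $e^{\gamma n/2}$ index sets of size at most $2\delta n$.

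By a union bound, w.h.p. Lemma 5 holds for the active triangles of every attack. From now on, closedness and $\tau$ refer to these triangles. By Lemma 3(b), some $W$ satisfies $\tau(W)\ge2|W|+\eta n$. We also have

$$\tau(A)\le|A|\quad\text{whenever }A\subseteq S,\ S\text{ is closed, and }|S|\le n/2.\tag{4}$$

Indeed, suppose that $\tau(A)>|A|$. Repeatedly add to $A$ the third member of a triangle with exactly two members in $A$. Each step preserves $\tau(A)>|A|$, and the process ends with a closed subset of $S$. This contradicts Lemma 3(a) or Lemma 5(b), according to the size of that subset.

**Part 3: Every drawing has a giant line.** Suppose that some drawing has at most $n/2$ agents on every line. Change coordinates so that no line through two agents is vertical. By the pigeonhole principle, there is $j<J$ such that at most $2n/J\le\eta n/2$ triangles lie on lines whose number of agents is in $(\epsilon_{j+1}n,\epsilon_jn]$.

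Let $S_1,S_2,\dots$ be the agent sets of the lines with more than $\epsilon_jn$ agents. There are fewer than $r_j$ of them, since $r_j$ such lines would cover at least $2n-r_j^2>n$ agents. Put $A_h=(S_h\cap W)\setminus\bigcup_{g<h}S_g$. By (4), these lines carry at most

$$\sum_h|S_h\cap W|\le\sum_h|A_h|+r_j^2$$

of the triangles inside $W$. Hence at least

$$2|W|+\eta n/2-\sum_h|A_h|-r_j^2$$

triangles inside $W$ lie on lines with at most $\epsilon_{j+1}n$ agents. Their indices satisfy (3), which contradicts Part 1.

Every drawing therefore has a line with more than $n/2$ agents, and so with more than $0.99n$ agents by Lemma 5(a). The intersection of two closed sets of size greater than $0.99n$ is closed and has size greater than $0.98n$. By Lemma 5(a), its size again exceeds $0.99n$.

Thus the intersection $B$ of all such closed sets has more than $0.99n$ agents. It is collinear in every drawing, and Lemma 1(a) completes the proof. ∎

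### 5.2 Below the Threshold

Let $0<c<c^*$ and $m=\lfloor cn\rfloor$, and take $\rho$ from Lemma 3(c). For a prime $p$, regard each $\Delta_T$ as a polynomial in the $2n$ coordinates of a map $q:\mathcal V\to\mathbb F_p^2$.

Such a map is a *solution* of a list of triples if it sends each triple to three distinct collinear points. It is *balanced* if every point of $\mathbb F_p^2$ has $\lfloor n/p^2\rfloor$ or $\lceil n/p^2\rceil$ preimages. Let $\mathbf J(q)$ be the matrix whose rows are the gradients $\nabla\Delta_T(q)$ of the listed triples.

For the list $T_1,\dots,T_m$, let $Z$ be the number of balanced solutions and let $Z'$ be the sum of $|\ker\mathbf J(q)|$ over them. Put $M=p^{2n-m}$. Let $\mathcal G$ be the event that $\tau(A)\le\rho|A|+n/p$ for all $A$.

**Lemma 6.** For every $\beta>0$, every sufficiently large prime $p$, and all $n$ sufficiently large in terms of $p$,

$$\mathbb E[Z\mathbf 1_{\mathcal G}]\ge Me^{-\beta n},\qquad\mathbb E[Z^2\mathbf 1_{\mathcal G}]\le M^2e^{\beta n},\qquad\mathbb E[Z'\mathbf 1_{\mathcal G}]\le M^2e^{7n}.$$

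*Proof.* The proof consists of four parts.

**Part 1: The first moment.** There are $p^{2n}e^{-o(n)}$ balanced maps. Each satisfies a random triple with probability $(1-p^{-2})(1-2/p)/p+o(1)$. Hence $\mathbb EZ\ge Me^{-\beta n/2}$ for large $p$. It suffices to show that $\mathcal G$ holds w.h.p. conditionally on a given balanced $q$ being a solution.

Under this conditioning, the triples are independent and uniform among those that $q$ satisfies. All points of $\mathbb F_p^2$ lie in equally many collinear triples. So a random triple contains a given agent with probability $(3+o(1))/n$, and a given pair with probability $O_p(n^{-2})$.

Exploration to bounded depth from two given agents therefore produces, asymptotically, two independent hypertrees in which each agent has a Poisson number of new triples, with mean $3c$. The same holds without conditioning. The two models thus converge locally, in probability, to the same limit.

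Write $\rho=r/s$ with positive integers $r,s$. Form the bipartite incidence graph with $s$ copies of each triple and $r$ copies of each agent. By the deficiency form of Hall's theorem, its matching number is

$$sm-s\max_A\big(\tau(A)-\rho|A|\big).$$

For a locally convergent sequence of finite graphs, the matching number per vertex converges to a value that depends only on the local limit ([16, Theorem 1], extending [17]). The maximum above is w.h.p. zero in the unconditioned model. It is therefore $o(n)$ in probability in the conditioned model, as required.

**Part 2: A common bound for $Z^2$ and $Z'$.** Let $R=\mathbb F_p\times\mathbb F_p$ for $Z^2$, and $R=\mathbb F_p[\iota]/(\iota^2)$ for $Z'$. The *reductions* are the two projections to $\mathbb F_p$ in the first case, and the map $\iota\mapsto0$ in the second.

Put $\Omega=R^2$, so that $|\Omega|=p^4$. Two points of $\Omega$ are *separated* if they differ under every reduction. Define $K(y_1,y_2,y_3)=p^2$ if the three points are pairwise separated and $\Delta(y_1,y_2,y_3)=0$ in $R$, and $K=0$ otherwise.

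Since $\Delta_T(q+\iota v)=\Delta_T(q)+\iota\nabla\Delta_T(q)\cdot v$, each of $Z^2$ and $Z'$ has the form

$$p^{-2m}\sum_Y\prod_{t=1}^mK(Y|_{T_t}),\tag{5}$$

where $Y:\mathcal V\to\Omega$ ranges over the maps whose reductions are balanced.

Fix the empirical distribution $\mu$ of $Y$. Let $D$ be its relative entropy with respect to the uniform distribution, and write $\mathbb E_0$ for uniform averages. At most $p^{4n}e^{-nD}$ maps have this empirical distribution. We use Gibbs' inequality

$$\mathbb E_\mu g\le D+\log\mathbb E_0e^g.\tag{6}$$

For separated $y_1,y_2$, the set $\ell(y_1,y_2)=\{y:\Delta(y_1,y_2,y)=0\}$ has $p^2$ points. For other pairs, put $\ell(y_1,y_2)=\emptyset$. With $y_1,y_2,y_3$ independent and distributed as $\mu$, define

$$F(y)=p^2\Pr\big(y\in\ell(y_1,y_2)\big),\qquad a=\max\{1,F\},\qquad b=1/a,$$

$$\Lambda=\mathbb E\big[K(y_1,y_2,y_3)\max_ib(y_i)\big].$$

Since $K$ is symmetric and $\mathbb EK(y_1,y_2,y)\le a(y)$ for each $y$, we have $\mathbb E[Kb(y_i)]\le1$ for each $i$. In particular, $\Lambda\le3$.

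Apply the inequality defining $\mathcal G$ to the level sets of $i\mapsto\log a(Y_i)$ and integrate. Since $1\le a\le p^2$, on $\mathcal G$ we obtain

$$\prod_t\min_{i\in T_t}a(Y_i)\le p^{2n/p}\prod_{i\in\mathcal V}a(Y_i)^\rho.$$

Consequently,

$$\mathbf 1_{\mathcal G}\prod_tK(Y|_{T_t})\le p^{2n/p}\,e^{n\rho\,\mathbb E_\mu\log a}\prod_t\Big[K(Y|_{T_t})\max_{i\in T_t}b(Y_i)\Big].$$

The bracketed factors are independent, and each has mean at most $(1+O(1/n))\Lambda$. Apply (6) with $g=\log a^2$. The maps with empirical distribution $\mu$ then contribute at most $O(M^2e^{n\Psi})$ to the expectation of (5) on $\mathcal G$, where

$$\Psi=-(1-\rho/2)D+\log\mathbb E_0a^2+2\log\max\{1,\Lambda\}+\frac{2\log p}{p}.\tag{7}$$

There are at most $(n+1)^{p^4}$ empirical distributions, so it remains to bound $\Psi$.

**Part 3: The bound on $Z'$.** We count intersections of lines, as in Córdoba's argument [15]. Let $\ell,\ell'$ be independent copies of $\ell(y_1,y_2)$. Then

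$$\mathbb E_0F^2=\mathbb E|\ell\cap\ell'|.$$

Each reduction of $\mu$ gives mass at most $2/p^2$ to a point, and at most $2/p$ to a line. Hence a given reduction of $\ell$ equals a prescribed line with probability at most $4/p^2$.

Over $\mathbb F_p[\iota]/(\iota^2)$, two nonempty lines with different reductions share at most one point. Indeed, either their reductions are parallel, or their two equations have a unit determinant. Hence $\mathbb E_0F^2\le1+p^2(4/p^2)=5$.

Over $\mathbb F_p\times\mathbb F_p$, the intersection is a product of two intersections in $\mathbb F_p^2$. Hence

$$\mathbb E_0F^2\le1+8/p+\kappa,\qquad\kappa:=p^2\Pr(\ell=\ell'\ne\emptyset)\le4.\tag{8}$$

In both cases $\mathbb E_0a^2\le7$ for $p\ge11$, so (7) gives

$$\Psi\le6-(1-\rho/2)D.$$

This proves the bound on $Z'$.

**Part 4: The bound on $Z^2$.** By the last inequality, only distributions with $D\le D_0:=6/(1-\rho/2)$ matter. Write $o_p(1)$ for quantities that tend to zero as $p\to\infty$, uniformly over these distributions and over $n\ge p^2$.

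If $0\le g\le4$, then (6) gives, for every $t>0$,

$$\mathbb E_\mu g\le\frac{D_0+\log(1+e^{4t}\,\mathbb E_0g)}{t}.$$

For such functions, therefore,

$$\mathbb E_0g=o_p(1)\quad\Longrightarrow\quad\mathbb E_\mu g=o_p(1).\tag{9}$$

The same implication holds for $\mu\otimes\mu$, whose relative entropy is at most $2D_0$.

Take $g(y_1,y_2)=p^2\Pr\big(\ell'=\ell(y_1,y_2)\ne\emptyset\big)\le4$. Two uniform points lie on a given nonempty $\ell'$ with probability $p^{-4}$, so $\mathbb E_0g\le p^{-2}$. By (9), $\kappa=o_p(1)$.

Moreover, $\mathbb E_0F$ is the probability that $y_1,y_2$ are separated, which is at least $1-4/p^2$. With (8), this yields $\mathbb E_0(F-1)^2=o_p(1)$. It follows that

$$\mathbb E_0a^2=1+o_p(1),\qquad\mathbb E_0(1-b)=o_p(1).$$

By (9), $\mathbb E_\mu(1-b)=o_p(1)$.

Finally, $\max\{b_1,b_2,b_3\}\le b_1+(1-b_1)(b_2+b_3)$ for numbers in $[0,1]$. Hence $\Lambda\le1+2\,\mathbb E_\mu G$, where

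$$G(y)=b(y)\,\mathbb E\big[K(y_1,y_2,y)(1-b(y_1))\big]\in[0,1].$$

The uniform average of $K$ over its last argument is at most 1, so $\mathbb E_0G\le\mathbb E_\mu(1-b)=o_p(1)$. Another application of (9) gives $\Lambda\le1+o_p(1)$. Thus $\Psi\le o_p(1)$ in (7), which completes the proof. ∎

Call a list of triples *$p$-regular* if it has a solution $q$, not necessarily balanced, at which the rows of $\mathbf J(q)$ are linearly independent. The next proof combines a second moment with concentration, following Frieze [14].

**Lemma 7.** For every $\delta\in(0,1)$, there is a prime $p$ such that w.h.p. the list $T_1,\dots,T_m$ becomes $p$-regular after at most $\delta n$ deletions.

*Proof.* Let $\psi$ be the least number of deletions needed. Fix $0<\beta<\delta^2/64$ and a prime $p$ satisfying Lemma 6 and $9/\log p\le\delta/4$.

By the Paley–Zygmund and Markov inequalities, with probability at least $\frac14e^{-3\beta n}-e^{-n}\ge e^{-4\beta n}$ we have

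$$Z\ge\tfrac12Me^{-\beta n},\qquad Z'\le M^2e^{8n}.$$

Some solution then has $|\ker\mathbf J(q)|\le Z'/Z\le Me^{9n}$. Its Jacobian has rank at least $m-9n/\log p$. Keeping a maximal independent set of rows shows that

$$\Pr(\psi\le\delta n/4)\ge e^{-4\beta n}.$$

Sublists of a $p$-regular list are $p$-regular, so changing one triple changes $\psi$ by at most 1. By McDiarmid's inequality, $\psi$ deviates from its mean by at least $t$ in a given direction with probability at most $e^{-t^2/n}$. Since $4\beta<\delta^2/16$, this forces $\mathbb E\psi\le\delta n/2$. The same inequality then gives $\psi\le\delta n$ w.h.p. ∎

**Theorem 3.** Suppose that Assumption 1 holds, $0<c<c^*$ and $\delta>0$. W.h.p., there are an attack on at most $\delta n$ links of $\mathcal T_{\lfloor cn\rfloor}$ and a configuration with no three agents on a real line at which no set of four agents is rigid.

*Proof.* Assume $\delta<1$. The proof consists of three parts.

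**Part 1: Choosing the attack.** By Lemma 7, deleting at most $\delta n/2$ triangles leaves a $p$-regular network, with a corresponding solution $q$. Also delete every triangle contained in a set $A$ with $|A|\le6$ and $\tau(A)\ge|A|/2$. By Lemma 3(a), these number $O(\log n)$. Call the remaining network $\mathcal T'$. None of its triangles shares a link with another triangle of $\mathcal T_m$.

For a triple $B$, a *relation for $B$* is a nonzero $\omega\in\mathbb F_p^{\mathcal T'}$ such that $\sum_T\omega_T\nabla\Delta_T(q)$ vanishes outside the six coordinates of $B$. The gradients are independent, so each $B$ has at most $p^6$ relations.

Suppose that the support of a relation has $s$ triangles and covers the agent set $A$. The gradient of a triangle is nonzero at each of its vertices, because the other two vertices have distinct images. Every agent of $A\setminus B$ therefore lies in at least two triangles of the support, and

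$$|A|\le(3s+3)/2.$$

If $|A|\le x_0n$, Lemma 3(a) gives $s<0.51(3s+3)/2$, so $s\le3$. The cases $s=2$, with $|A|\le4$, and $s=3$, with $|A|\le6$, were deleted. If $s=1$, the support is $\{B\}$.

Every support other than $\{B\}$ thus has more than $x_0n/3$ triangles. There are at most $p^6n^3$ such supports. A random sample of $\lceil\log^2n\rceil$ triangles of $\mathcal T'$ meets them all with positive probability. Delete such a sample to obtain $\mathcal T''$.

Block one link of each deleted triangle. This attack blocks at most $\delta n$ links and leaves exactly $\mathcal T''$ active. It has the following property.

> (P) For every triple $B\notin\mathcal T''$, the gradients $\nabla\Delta_T(q)$, $T\in\mathcal T''$, and the six coordinate functionals of $B$ are linearly independent.

**Part 2: Lifting to $\mathbb C$.** The polynomials $\Delta_T$, $T\in\mathcal T''$, have integer coefficients. Modulo $p$, they vanish at $q$ and have independent gradients there. By Hensel's lemma, they have a common zero $\tilde q$ over the $p$-adic integers that reduces to $q$.

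A minor that is nonzero modulo $p$ is nonzero, so (P) holds at $\tilde q$. The coordinates of $\tilde q$ generate a finitely generated field of characteristic zero, which embeds in $\mathbb C$. We may therefore regard $\tilde q$ as a point of $\mathbb C^{2n}$ satisfying (P).

**Part 3: Obtaining the configuration.** In a suitable neighborhood of $\tilde q$, the common zeros form a connected complex manifold. By (P), its projection onto the coordinates of any triple $B\notin\mathcal T''$ is a submersion at $\tilde q$. Hence $\Delta_B$ does not vanish identically on it.

There are finitely many triples, so some point of the manifold has $\Delta_B\ne0$ for all $B\notin\mathcal T''$. Every pair of agents lies in such a $B$, so this point is an injective map. It is thus a drawing whose only collinear triples are the triangles of $\mathcal T''$.

These triangles share no links, so no four agents are collinear in the drawing. Lemma 1(b) supplies the required configuration. ∎

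**Remark 2.** For $1<c<c^*$, the failure in Theorem 3 cannot be produced by a small attack alone. Fix in advance a configuration with no three agents collinear, and choose $\epsilon>0$ with $(1-\epsilon)c>1$. While all rigid sets have at most $\epsilon n$ agents, each new triple is nonrigid, and so raises the rank of (1), with probability at least $1-\epsilon$.

The complex rank is at most $n-2$, so a rigid set of more than $\epsilon n$ agents appears except with exponentially small probability. A union bound extends this to all attacks on $\delta n$ links for small $\delta$. In this range, each prescribed configuration w.h.p. retains a rigid set of linear size, whereas the worst one retains no rigid set larger than a triangle.

## 6. Illustrative Example

The following exact example shows that a singular configuration need not be close to a collision or a flat triangle. Its network is the six-point hypertree of [7]. Take leaders 1 and 2 and the triangles

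$$\{1,2,3\},\quad\{3,4,5\},\quad\{1,5,6\},\quad\{2,6,4\}.$$

A null vector with $w_1=w_2=0$ has $w_3=0$ and satisfies

$$w_4=\frac{z_4-z_3}{z_5-z_3}\,w_5,\qquad w_5=\frac{z_5-z_1}{z_6-z_1}\,w_6,\qquad w_6=\frac{z_6-z_2}{z_4-z_2}\,w_4.$$

Hence $\mathbf L_{ff}$ is singular exactly when the three ratios have product 1, which is false generically. Now place the agents counterclockwise on a regular hexagon in the order $4,3,5,1,6,2$. Each ratio equals $e^{2\pi\mathrm i/3}$. The matrix is therefore singular, although every triangle has all its angles between $30^\circ$ and $120^\circ$.

## 7. Conclusion

For uniformly random triangles and attacks on at most $0.02\log n$ links, w.h.p. an uncovered agent is the only obstruction to localizability at every admissible configuration. A giant rigid set that withstands all admissible configurations and all small linear attacks appears at exactly $c^*\approx1.9764$ triangles per agent.

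Three matters are not settled here. Theorem 3 needs an attack, although an arbitrarily small linear one, and we do not prove its attack-free version. The results are qualitative: they bound neither the smallest eigenvalue of $\mathbf L_{ff}$ nor the angles of the singular configurations. Finally, Assumption 1 does not model a limited sensing range.

## Appendix A. Proof of Lemma 3

(a) Let $s=xn\le x_0n$ and $t=\lceil0.51s\rceil$. The expected number of sets of size $s$ with $\tau(A)\ge t$ is at most

$$\binom ns\binom{2n}{t}x^{3t}\le(e/x)^s(11x^2)^{0.51s}\le(10x^{0.02})^s.$$

This is at most $2^{-s}$ and tends to zero for fixed $s$, so its sum over $s$ is $o(1)$. For $s\le6$, the expected number of sets with $\tau(A)\ge s/2$ is $O(n^{s-2\lceil s/2\rceil})=O(1)$. Markov's inequality proves both claims.

For (b) and (c), let $c'<c''\le2$ and $\sigma=\frac12(c''-c')x_0^3$. If a set of at least $x_0n$ agents is chosen from knowledge of the first $\lfloor c'n\rfloor$ triples, then w.h.p. it receives at least $\sigma n$ further triples by time $\lfloor c''n\rfloor$.

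(b) Take $c^*<c'<c''=c$. At time $\lfloor c'n\rfloor$, Lemma 2 gives a set $W$ with $\tau(W)>2|W|$, and (a) gives $|W|>x_0n$. The claim follows with $\eta=\sigma/2$.

(c) Take $c=c'<c''<c^*$ and a rational $\rho\in(2-\sigma,2)$. A set with $\tau(A)>\rho|A|$ has more than $x_0n$ agents by (a). At time $\lfloor c''n\rfloor$, it would w.h.p. contain more than $\rho|A|+\sigma n\ge2|A|$ triples, contradicting Lemma 2. ∎

## Appendix B. Proof of Lemma 5

Put $c=m/n\in[1.95,2]$. We use

$$\binom n{xn}\le\exp\big(xn[\log(1/x)+1-x/2]\big).$$

(a) Let $|S|=(1-u)n$ with $0.01\le u\le0.5$. A triple has exactly two members in $S$ with probability $3u(1-u)^2+O(1/n)$. The expected number of closed sets of this size is therefore $O(e^{un\,h(u)})$, where

$$h(u)=\log(1/u)+1-u/2-5.85(1-u)^2.$$

Since $uh'(u)=-1+11.2u-11.7u^2$, the function $h$ first decreases and then increases on $[0.01,0.5]$. Its endpoint values are less than $-0.13$ and $-0.019$. The expectation is thus exponentially small.

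(b) Let $|S|=xn$ with $x_0\le x\le1/2$, and put $\theta=1/(2x^2)>1$. Give a triple weight 0 if it has exactly two members in $S$, weight $\theta$ if it has three, and weight 1 otherwise. The mean weight is

$$1+x/2-3x^2+2x^3+O(1/n).$$

If $S$ is closed and $\tau(S)\ge|S|$, the product of the weights is at least $\theta^{xn}$. By Markov's inequality, the expected number of such sets is

$$O\Big(\exp\big(xn\,[\,g(x)+(c-2)(\tfrac12-3x+2x^2)\,]\big)\Big),$$

where $g(x)=\log(2x)+2-6.5x+4x^2$. On $(0,1/2]$, the maximum of $g$ is attained at $x=(13-\sqrt{41})/32$ and is less than $-0.05$. The other term in the bracket is at most $0.025$. The expectation is therefore $O(e^{-0.025x_0n})$.

Summing over the at most $n$ possible sizes completes the proof. ∎
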